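\documentclass[runningheads]{llncs}
\usepackage{amsmath,amssymb,amsfonts}
\usepackage[ruled,vlined,linesnumbered]{algorithm2e}
\usepackage{hyperref}
\newcommand{\R}{\mathbb{R}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\loss}{\operatorname{loss}}
\newcommand{\dec}{\mathrm{decomp}}

\begin{document}
\title{A Few Weighted Totals Suffice: Optimal Compression of Decomposed Feedback in Bayesian Modeling}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Optimal Compression of Decomposed Feedback}
\institute{}
\maketitle

\begin{abstract}
When an unknown objective is a sum over $J$ heterogeneous subgroups, Gaussian process (GP) regression is more accurate if the learner sees every subgroup's outcome than if it sees only the total. We ask how many numbers per round are needed to obtain this benefit. We allow the learner $m$ weighted totals, with weights fixed before any query is chosen, and compare its posterior variance with that under full decomposed feedback. For \emph{passive} kernel families, which include subgroups that differ in signal-to-noise ratio or in Mat\'ern length-scale, we determine the minimax variance ratio exactly. It equals $((1+Z_m)/(1-Z_m))^2$, where $Z_m$ is a Zolotarev number that depends only on $m$ and on the spread $R$ of the hyperparameter. Hence $O(\log R\log(1/\varepsilon))$ weighted totals come within a factor $1+\varepsilon$ of full feedback, for any number of subgroups and every sequence of queries. Pooling similar subgroups needs $\Theta(\varepsilon^{-1/2}\log R)$ totals. The optimal weights are explicit, and the resulting bandit algorithm keeps the regret guarantee of decomposed GP-UCB up to a factor $\sqrt{1+\varepsilon}$.

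\keywords{Decomposed feedback \and GP regression \and Zolotarev numbers}
\end{abstract}

\section{Introduction}

The outcome of a policy is often a sum of many local outcomes. The infections that follow a vaccination campaign, for instance, add up over age groups and districts. These subgroups are not alike: some respond smoothly to the policy and others abruptly, and some are measured much more precisely than others. A learner who sees only the total has to smooth them all in the same way.

Wang, Wilder, Suen, Dilkina and Tambe \cite{wang} model the $J$ subgroups as independent Gaussian processes (GPs) and let the learner observe each one. They prove that this \emph{decomposed feedback} never gives a larger posterior variance than the total does, and they base a bandit algorithm, D-GPUCB, on it. Their theorem compares one number per round with $J$ numbers per round. If the subgroups are thousands of clinics or sensors, the second option means releasing thousands of figures and running thousands of regressions.

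In this paper, we study what lies between the two. The learner receives $m$ weighted totals of the subgroup outcomes, which we call \emph{reports}. Like the plain total, a report can be accumulated as the data are collected. The weights are fixed in advance, so they must serve every later sequence of queries and every point at which a prediction is wanted. How much of the benefit of decomposed feedback can $m$ reports retain?

Our first contribution is an exact answer for kernel families with a positivity property that we call passivity. If the subgroups' parameters lie in $[1,R]$, explicit reports increase the posterior variance by at most the factor
\[
\Lambda_m(R)=\Big(\frac{1+Z_m(R)}{1-Z_m(R)}\Big)^2,\qquad Z_m(R)\le 4e^{-\pi^2m/\log(4R)},
\]
and no $m$ reports guarantee a smaller factor (Theorems \ref{thm:upper} and \ref{thm:lower}). The factor does not depend on $J$ or on the number of queries. For example, take any number of Mat\'ern-$5/2$ subgroups on the line, with a common signal-to-noise ratio and length-scales within a factor of ten. Seven reports bring the variance within $1\%$ of full feedback.

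Second, we show that pooling similar subgroups is exponentially less efficient (Theorem \ref{thm:pool}). Third, we apply the construction to all three kernel types used in \cite{wang}, and prove that its number of reports has the optimal order for Mat\'ern length-scales (Theorem \ref{thm:scale}). Finally, we transfer the regret bound of D-GPUCB (Theorem \ref{thm:regret}) and treat subgroups that differ in length-scale and noise at once (Theorem \ref{thm:two}).

\subsection{Additional Related Works}

Observed intermediate outputs are also used in \cite{astudillo,bardou}. Ye et al.\ \cite{ye} recently showed that noiseless component values add nothing to a linear objective when the covariance is separable, which corresponds to $R=1$ here. Conditions under which an aggregate loses nothing are classical in forecasting \cite{kohn}. Linear compression of measurements has been optimized numerically for a given estimation problem \cite{schizas}, also under privacy constraints \cite{degue}. Our weights must work for all designs at once, and we obtain their loss in closed form. For $m=1$ our constant is a Kantorovich constant, familiar from prediction with a misspecified covariance \cite{cleveland}. We know of no earlier guarantee of this kind for $1<m<J$.

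The closest mathematical work is in numerical analysis. Solutions of one-parameter coercive problems are known to be exponentially well approximated from a few snapshots \cite{maday}; see also \cite{hannukainen}. Skeleton approximation of the Cauchy kernel $1/(s+\lambda)$ at Zolotarev nodes appears in \cite{oseledets,druskin}, and Moussa \cite{moussa} proved it optimal in maximum relative error. Our Lemma \ref{lem:scalar} is an instance of the skeleton identity, and our lower bound, like Moussa's, reduces to $m+1$ parameter values. Those results do not give ours. Posterior variance leads to a different error measure, summed over subgroups whose sizes the designer knows, and the regression weights of a length-scale family are not Cauchy functions. We handle the latter with Cauer's representation \cite{cauer} from the theory of passive electrical networks.

\section{Preliminaries}

\subsection{GP Regression with Decomposed Feedback}

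We use the linear decomposition of \cite{wang} with known constant coefficients: $f=\sum_{j=1}^Jg_jf_j$, where the $f_j\sim GP(0,k_j)$ are independent processes on $\X$. Remark \ref{rem:g} covers variable coefficients. A query $x_t$ produces $y_{j,t}=f_j(x_t)+\epsilon_{j,t}$, with independent noises $\epsilon_{j,t}\sim N(0,\sigma_j^2)$ and $\sigma_j>0$.

Fix a \emph{design} $x_1,\dots,x_T$, with repetitions allowed, and a \emph{target} $x$. For one GP with kernel $k$ and noise variance $\sigma^2$, the linear predictor with weights $w\in\R^T$ has mean squared error
\begin{equation}\label{eq:q}
q(w)=k(x,x)-2\sum_tw_tk(x_t,x)+\sum_{t,t'}w_tw_{t'}k(x_t,x_{t'})+\sigma^2\|w\|_2^2 .
\end{equation}
The unique minimizer gives the posterior mean, and the minimum is the posterior variance. Write $\sigma^2_{j,T}(x)$ for this minimum in subgroup $j$. Under decomposed feedback, the posterior variance of $f(x)$ is $\sigma^2_{T,\dec}(x)=\sum_jg_j^2\sigma^2_{j,T}(x)$.

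\subsection{Zolotarev Numbers}

Fix $R>1$ and $m\ge1$. Let $\mathrm{dn}$ be the Jacobi function of modulus $\sqrt{1-R^{-2}}$, with quarter period $K$. The map $\vartheta(u)=R\,\mathrm{dn}((1-u)K)$ increases from $1$ to $R$ on $[0,1]$. Put
\[
\tau_i=\vartheta\Big(\frac{2i-1}{2m}\Big),\qquad P(\theta)=\prod_{i=1}^m(\tau_i+\theta),\qquad b(\theta)=\frac{P(-\theta)}{P(\theta)} .
\]
The Zolotarev number is $Z_m(R)=\max_{[1,R]}b^2<1$. We use two classical facts; see \cite[Sect.~3.1]{moussa} and \cite[Sect.~3]{bt}:
\begin{gather}
b(\vartheta(j/m))=(-1)^j\sqrt{Z_m(R)},\qquad j=0,\dots,m,\label{eq:alt}\\
\frac{4e^{-c_Rm}}{(1+e^{-2c_Rm})^4}\le Z_m(R)\le4e^{-c_Rm},\qquad c_R=\frac{\pi^2}{\mu(1/R)}\ge\frac{\pi^2}{\log(4R)},\label{eq:Z}
\end{gather}
where $\mu$ is the Gr\"otzsch ring function. Since $\Lambda_m-1=4Z_m/(1-Z_m)^2$, we have $\Lambda_m(R)-1\sim16e^{-c_Rm}$ as $m\to\infty$. Also, for $0<\varepsilon\le1$,
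\begin{equation}\label{eq:count}
m\ge\pi^{-2}\log(4R)\log(24/\varepsilon)\quad\Longrightarrow\quad\Lambda_m(R)\le1+\varepsilon .
\end{equation}

\section{Reports and Heterogeneity}

\subsection{Compressed Feedback}

\begin{definition}[Reports]
Given $A\in\R^{m\times J}$, the learner observes in round $t$ only $\tilde y_{i,t}=\sum_jA_{ij}y_{j,t}$ for $i\in[m]$. Let $\mu_{T,A}(x)$ and $\sigma^2_{T,A}(x)$ be the resulting posterior mean and variance of $f(x)$. We write $\loss(A)$ for the least $C\in[1,\infty]$ such that $\sigma^2_{T,A}(x)\le C\sigma^2_{T,\dec}(x)$ for all designs and targets.
\end{definition}

The single row $(g_1,\dots,g_J)$ gives standard GP regression, and the identity matrix gives decomposed GP regression. We call $A$ a \emph{pooling} if it reports $\sum_{j\in G}g_jy_{j,t}$ for each block $G$ of a partition of the subgroups.

\subsection{Passive Families}

Consider a family $(k_\theta,\sigma_\theta^2)_{\theta>0}$ of kernels and positive noise variances. Write $q_\theta$ for the corresponding function \eqref{eq:q}.

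\begin{definition}[Passivity and Spread]
The family is \emph{passive} if, for every design, target and $w\in\R^T$, the function $\theta\mapsto q_\theta(w)$ extends holomorphically to $\operatorname{Re}\theta>0$ with nonnegative real part. The subgroups have \emph{spread $R$} if there is a passive family such that
\[
(k_j,\sigma_j^2)=a_j\,(k_{\theta_j},\sigma^2_{\theta_j})\quad\text{with } a_j>0,\ \theta_j\in[1,R],\quad\text{for all }j\in[J].
\]
\end{definition}

The sizes $a_j$ are unrestricted. Rescaling $\theta$ preserves passivity, so only the ratio $\max_j\theta_j/\min_j\theta_j$ matters. We say \emph{up to horizon $T_0$} when only designs with $T\le T_0$ are considered. Our upper bounds then hold for those designs.

\begin{proposition}\label{prop:families}
\begin{enumerate}
\item[(a)] Let $k_j=a_jk$ for an arbitrary kernel $k$, and let the ratios $\sigma_j^2/a_j$ lie within a factor $\rho$ of each other. Then the subgroups have spread $\sqrt\rho$.
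\item[(b)] Let $\X\subseteq\R^d$, $k_j(x,x')=a_jk(\|x-x'\|/\ell_j)$ and $\sigma_j^2=a_j\sigma^2$, with the $\ell_j$ within a factor $\rho$ of each other. If $k$ is the Mat\'ern profile of smoothness $\nu$, the subgroups have spread $\rho^p$ with $p=\max\{1,\nu+d/2\}$.
\item[(c)] In the setting of (b), let instead $k(r)=\mathbb E\,e^{-Y^2r^2/2}$ for a random variable $Y>0$. This includes the square exponential and rational quadratic kernels. Then the subgroups have spread $\rho^p$ up to horizon $T_0$, with $p=6d+8\log(9+9T_0/\sigma^2)$.
\end{enumerate}
\end{proposition}

By \eqref{eq:count}, the number of reports depends on the spread only through its logarithm. Proofs that are omitted from the main text appear in the Appendix.

\section{Problem Statement}

A designer knows the coefficients, kernels and noise levels of subgroups with spread $R$, and chooses a matrix $A$ with $m$ rows. The design and target are chosen afterwards. In the \emph{regression problem}, we want the smallest loss that the designer can always guarantee. In the \emph{bandit problem}, the learner chooses each $x_t$ from the earlier reports, and we want to bound the regret $\mathrm{Reg}_T=\sum_{t\le T}(\max_xf(x)-f(x_t))$.

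\section{Compressed GP Regression}

\subsection{Optimal Reports}

We replace the $J$ subgroups by $m$ virtual subgroups with parameters $\tau_1,\dots,\tau_m$. Each real subgroup divides its outcome among them. Define a polynomial $D$ and shares $L_1,\dots,L_m$ by
\begin{equation}\label{eq:L}
\theta D(\theta^2)=\frac{P(\theta)^2-P(-\theta)^2}{2},\qquad
L_i(\theta)=\frac{D(\tau_i^2)}{D(\theta^2)}\prod_{l\ne i}\frac{\theta^2-\tau_l^2}{\tau_i^2-\tau_l^2}.
\end{equation}
The polynomial $D$ has degree $m-1$ and positive coefficients. The $L_i$ are the Lagrange basis, at the nodes $\tau_i$, of the space
\[
V=\{\theta\mapsto N(\theta^2)/D(\theta^2): N\text{ a polynomial of degree at most }m-1\}.
\]
As $1\in V$, the shares sum to one, although some may be negative. The reports in Algorithm \ref{alg:reg} therefore add up to the ordinary total.

\begin{algorithm}[t]
\caption{Compressed GP Regression}\label{alg:reg}
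\textbf{Input:} design $x_1,\dots,x_T$; reports $\tilde y_{i,t}=\sum_jg_jL_i(\theta_j)y_{j,t}$\\
\For{$i=1,\dots,m$}{
Let $\tilde\mu_i$ be the mean given by standard GP regression on $(x_t,\tilde y_{i,t})_{t\le T}$ with kernel $k_{\tau_i}$ and noise variance $\sigma^2_{\tau_i}$
}
\textbf{Return:} $\tilde\mu(x)=\sum_{i=1}^m\tilde\mu_i(x)$
\end{algorithm}

The analysis rests on an interpolation property of regression weights. Its coefficients depend on neither the family, the design nor the target.

\begin{proposition}\label{prop:interp}
For a passive family, let $w(\theta)$ minimize $q_\theta$. Then for all $\theta>0$,
\[
q_\theta\Big(\sum_{i=1}^mL_i(\theta)\,w(\tau_i)\Big)\le\Big(\frac{1+b(\theta)^2}{1-b(\theta)^2}\Big)^2\,q_\theta(w(\theta)).
\]
\end{proposition}

The idea is that a passive $q_\theta$ becomes $\theta^{-1}Q_0+\theta Q_1$ once auxiliary variables are added, for two nonnegative quadratics $Q_0,Q_1$. These can be diagonalized together. Each coordinate is then the problem of estimating one Gaussian variable from one noisy observation.

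\begin{theorem}\label{thm:upper}
Let the subgroups have spread $R$, and let $A_{ij}=g_jL_i(\theta_j)$. For every fixed design and target, the output of Algorithm \ref{alg:reg} satisfies
\[
\sigma^2_{T,A}(x)\le\mathbb E\,(f(x)-\tilde\mu(x))^2\le\Lambda_m(R)\,\sigma^2_{T,\dec}(x).
\]
In particular, $\loss(A)\le\Lambda_m(R)$.
\end{theorem}

\begin{proof}
The first inequality holds because $\tilde\mu(x)$ is a function of the reports. Put $\hat w_j=\sum_iL_i(\theta_j)w(\tau_i)$. Then $\tilde\mu(x)=\sum_jg_j\sum_t\hat w_{j,t}y_{j,t}$, so by independence its mean squared error is $\sum_jg_j^2a_jq_{\theta_j}(\hat w_j)$. Apply Proposition \ref{prop:interp} to each term, using $b(\theta_j)^2\le Z_m(R)$ and $a_jq_{\theta_j}(w(\theta_j))=\sigma^2_{j,T}(x)$. \qed
\end{proof}

These weights do not use the sizes $a_j$. A designer who does use them cannot improve the guarantee.

\begin{theorem}\label{thm:lower}
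For every $m\ge1$ and $R>1$ there are $m+1$ subgroups of spread $R$, of the type in Proposition \ref{prop:families}(a), such that every matrix $A$ with $m$ rows has $\loss(A)\ge\Lambda_m(R)$.
\end{theorem}

The minimax loss is thus exactly $\Lambda_m(R)$. For $m=1$ we obtain a sharp converse to Theorem 1 of \cite{wang}: decomposed feedback divides the variance by at most $(1+R)^2/(4R)$. Moreover, $\Lambda_m(R)\to\infty$ as $R\to\infty$ (see Section \ref{sec:num}). Without a bound on heterogeneity, even $J-1$ reports can therefore lose an arbitrarily large factor.

\begin{remark}\label{rem:g}
Suppose that the coefficients depend on $x$ through $g_j(x)=\sum_{l=1}^ng_{jl}h_l(x)$. The predictor $\sum_jg_j(x)\sum_t\hat w_{j,t}y_{j,t}$ can be computed from the $nm$ reports with weights $g_{jl}L_i(\theta_j)$, and it obeys the same bound.
\end{remark}

\subsection{Comparison with Pooling}

Statistics are usually published as totals over a few classes. The next result shows what this restriction costs.

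\begin{theorem}\label{thm:pool}
Let $u=(\log R)/(2m)$. The supremum, over subgroups of spread $R$, of the loss of the best pooling into at most $m$ blocks lies between $(\sinh u)/u$ and $\cosh^2u$.
\end{theorem}

Since $(\sinh u)/u\ge1+u^2/6$, a guarantee of $1+\varepsilon$ needs at least $(\log R)/\sqrt{24\varepsilon}$ blocks. The count in \eqref{eq:count} is logarithmic in $1/\varepsilon$.

\subsection{Heterogeneous Length-scales}

The instance in Theorem \ref{thm:lower} varies the signal-to-noise ratio. In the synthetic experiments of \cite{wang}, it is the kernel hyperparameters that vary. We give a lower bound for varying length-scales too.

\begin{theorem}\label{thm:scale}
Let $k$ be a square exponential, Mat\'ern or rational quadratic profile, and let $\sigma>0$. There is $C=C(k,\sigma)$ such that the following holds for all $m\ge1$ and $\rho>1$. On $\X=\R^d$, take $g_j=1$, $\sigma_j=\sigma$ and $k_j(x,x')=k(\|x-x'\|/\rho^{j/m})$ for $j=0,\dots,m$. Then every $A$ with $m$ rows has
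\[
\loss(A)\ge1+\frac{e^{-Cm/\log\rho}}{Cm^2}.
\]
The bound holds for any given one-point design, so it also applies to weights that are chosen afresh for each query.
\end{theorem}

For Mat\'ern kernels with $\rho\ge2$, the worst-case number of reports needed for loss $1+\varepsilon$ is therefore $\Theta(\log\rho\,\log(1/\varepsilon))$ as $\varepsilon\to0$, with constants depending only on $\nu$, $d$ and $\sigma$. For the other two kernels, our bounds differ by a factor of order $\log T_0$.

\section{Compressed GP-UCB Algorithm}

Algorithm \ref{alg:ucb} applies the rule of Srinivas et al.\ \cite{srinivas} to the exact posterior given the reports. This posterior is obtained by conditioning on $mT$ jointly Gaussian observations.

\begin{algorithm}[t]
\caption{Compressed GP-UCB}\label{alg:ucb}
\textbf{Input:} finite set $\X$; matrix $A_{ij}=g_jL_i(\theta_j)$; $\delta\in(0,1)$\\
\For{$t=1,2,\dots$}{
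Set $\beta_t=2\log(|\X|t^2\pi^2/(6\delta))$\\
Query a maximizer $x_t$ of $\mu_{t-1,A}(x)+\sqrt{\beta_t}\,\sigma_{t-1,A}(x)$\\
Observe $\tilde y_{1,t},\dots,\tilde y_{m,t}$ and update the posterior
}
\end{algorithm}

\begin{theorem}\label{thm:regret}
Let the subgroups have spread $R$, with $k_j(x,x)\le1$ and $\sigma_j\le\sigma$. Let $\gamma_{j,T}$ be the maximum information gain of subgroup $j$, and let $C_1=8/\log(1+\sigma^{-2})$. With probability at least $1-\delta$, Algorithm \ref{alg:ucb} satisfies, for all $T$,
\[
\mathrm{Reg}_T\le\sqrt{\Lambda_m(R)\,C_1T\beta_T\sum\nolimits_jg_j^2\gamma_{j,T}} .
\]
\end{theorem}

\begin{proof}
Given the past reports, $f(x)$ is $N(\mu_{t-1,A}(x),\sigma^2_{t-1,A}(x))$. A union bound shows that, with probability at least $1-\delta$, we have $|f(x)-\mu_{t-1,A}(x)|\le\sqrt{\beta_t}\sigma_{t-1,A}(x)$ for all $x$ and $t$. On this event, round $t$ has regret at most $2\sqrt{\beta_t}\sigma_{t-1,A}(x_t)$. The variance bound of Theorem \ref{thm:upper} holds for every design, hence for the realized one. By Cauchy--Schwarz,
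\[
\mathrm{Reg}_T^2\le4T\beta_T\Lambda_m(R)\sum_jg_j^2\sum_{t\le T}\sigma^2_{j,t-1}(x_t).
\]
For every sequence of queries, the inner sum is at most $2\gamma_{j,T}/\log(1+\sigma_j^{-2})$ \cite[Lemma 5.3 and proof of Lemma 5.4]{srinivas}. \qed
\end{proof}

This is the D-GPUCB bound \cite[Theorem 2]{wang} multiplied by $\sqrt{\Lambda_m(R)}$.

\section{Two Heterogeneous Parameters}

\begin{theorem}\label{thm:two}
Let a family indexed by $(\theta,\theta')$ be passive in each parameter when the other is fixed. Let every subgroup be a positive multiple of a member with parameters in $[1,R]^2$. Then some $A$ with $m^2$ rows has
\[
\loss(A)\le1+(1+2mR)^2(\Lambda_m(R)-1).
\]
Hence $O(\log^2(4R)\log^2(4R/\varepsilon))$ reports give loss at most $1+\varepsilon$, for $0<\varepsilon\le1$.
\end{theorem}

This covers the kernels of Proposition \ref{prop:families}(b) and (c) with arbitrary noise ratios $\sigma_j^2/a_j\in[n_-,n_+]$. Take the family $(k_\theta,\sigma_\theta^2)$ built in its proof, with $\sigma^2=n_-/2$, and form $(k_\theta/\theta',\ \sigma_\theta^2/\theta'+\theta')$. This family is passive in each parameter. It contains a multiple of every subgroup, and after rescaling the parameters one may take $R=2\rho^pn_+/n_-$.

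\section{Numerical Values}\label{sec:num}

Let $G(R)=(1+R)/(2\sqrt R)$, so that $\Lambda_1(R)=G(R)^2$. Gauss's transformation gives $Z_{2m}(R)=Z_m(G(R))$ \cite[(3.4)--(3.5)]{bt}. Thus $\sqrt{\Lambda_{2^n}(R)}$ is the $(n+1)$-fold iterate of $G$ at $R$: each doubling of the number of reports performs one step of the arithmetic--geometric mean iteration. Table \ref{tab} is computed from this formula.

For $m=2$, the optimal reports are equivalent to the total together with $\sum_jg_jy_{j,t}/(R+\theta_j^2)$. If signal-to-noise ratios differ by a factor of $100$, so that $R=10$, this one extra number lowers the worst-case excess variance from about $200\%$ to $8\%$.

\begin{table}[t]
\centering
\caption{Minimax excess variance $\Lambda_m(R)-1$. The last column is the lower bound of Theorem \ref{thm:pool} on the worst-case excess of a pooling into eight blocks.}\label{tab}
\setlength{\tabcolsep}{6pt}
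\begin{tabular}{r|cccc|c}
$R$&$m=1$&$m=2$&$m=4$&$m=8$&pooling, $m=8$\\\hline
$10$&$2.03$&$0.079$&$3.6\cdot10^{-4}$&$8.0\cdot10^{-9}$&$3.5\cdot10^{-3}$\\
$100$&$24.5$&$0.81$&$0.022$&$3.0\cdot10^{-5}$&$0.014$\\
$1000$&$249.5$&$3.47$&$0.15$&$1.2\cdot10^{-3}$&$0.031$
\end{tabular}
\end{table}

\section{Conclusions}

For passive families, the amount of feedback needed to exploit heterogeneity is governed by the spread of the subgroups, however many there are. We found the exact minimax loss of $m$ fixed reports and an estimator that attains it with $m$ ordinary GP regressions. The exact constant is a worst case over passive families. For Mat\'ern length-scales we determined only the order of the number of reports, and for square exponential and rational quadratic kernels a factor $\log T_0$ remains open. Our results assume independent subgroups with known hyperparameters, and they do not cover the nonlinear decompositions of \cite{wang}.

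\newpage
\section{Appendix}

\subsection{Proof of Proposition \ref{prop:families}}

(a) For the family $(k/\theta,\theta)$ we have $q_\theta(w)=\alpha/\theta+\beta\theta$ with $\alpha,\beta\ge0$, so it is passive. Subgroup $j$ is a multiple of the member with $\theta^2=\sigma_j^2/a_j$.

For (b) and (c), put $E_w(\omega)=|e^{\mathrm i\omega\cdot x}-\sum_tw_te^{\mathrm i\omega\cdot x_t}|^2$. A stationary kernel with spectral density $S$ has $q(w)=\int E_wS\,d\omega+\sigma^2\|w\|_2^2$. We parametrize the inverse length-scale by $\kappa=\theta^{1/p}$. When $\operatorname{Re}\theta>0$, the angle $\phi=\arg\kappa$ satisfies $|\phi|<\pi/(2p)\le\pi/2$.

(b) With $\kappa=\sqrt{2\nu}/\ell$, the Mat\'ern spectral density is $c\,\kappa^{2\nu}(\kappa^2+\|\omega\|^2)^{-\nu-d/2}$ for a constant $c>0$. Multiply both kernel and noise by $\kappa^{d/2-\nu}$. The resulting family has density $c\,(\kappa+\|\omega\|^2/\kappa)^{-\nu-d/2}$ and noise variance $\sigma^2\kappa^{d/2-\nu}$. The number $\kappa+\|\omega\|^2/\kappa$ has argument in $[-|\phi|,|\phi|]$. Since $\nu+d/2\le p$ and $|d/2-\nu|\le p$, both the density and the noise variance have positive real part. The bound $|\kappa+\|\omega\|^2/\kappa|\ge(|\kappa|+\|\omega\|^2/|\kappa|)\cos\phi$ gives locally uniform convergence of the integral, which is therefore holomorphic.

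(c) Put $\kappa=1/\ell$. Here $p\ge6$, so $\cos2\phi\ge1/2$. The kernel values $\mathbb E\,e^{-Y^2\kappa^2r^2/2}$ are thus holomorphic in $\theta$. As $\arg(Y\kappa)=\phi$, it is enough to prove $\operatorname{Re}q_\theta(w)\ge0$ for $Y=1$. Then
\[
S(\omega)=(2\pi)^{-d/2}\kappa^{-d}e^{-\|\omega\|^2/(2\kappa^2)},\qquad \int S\,d\omega=1 .
\]
Let $n$ be the integral of the negative part of $\operatorname{Re}S$. To bound $n$ we may rescale $\omega$ and assume $|\kappa|=1$. The phase of $S$ is $\frac12\|\omega\|^2\sin2\phi-d\phi$, a difference of two terms of the same sign. For $\|\omega\|^2\le p$ its modulus is at most $p|\phi|<\pi/2$. Therefore
\[
n\le\int_{\|\omega\|^2>p}(2\pi)^{-d/2}e^{-\|\omega\|^2/4}\,d\omega\le2^de^{-p/8}\le\frac1{9+9T_0/\sigma^2}.
\]
If $\|w\|_1\le1/2$, then $1/4\le E_w\le9/4$, and $\operatorname{Re}q_\theta(w)\ge(1+n)/4-9n/4\ge0$. Otherwise $E_w\le9\|w\|_1^2\le9T_0\|w\|_2^2$, and $\operatorname{Re}q_\theta(w)\ge(\sigma^2-9T_0n)\|w\|_2^2\ge0$. \qed

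\subsection{Proof of Proposition \ref{prop:interp}}

We begin with one variable of variance $s$, observed with noise variance $\theta^2$. The weight $u$ has error
\begin{equation}\label{eq:square}
s(1-u)^2+\theta^2u^2=\frac{s\theta^2}{s+\theta^2}+(s+\theta^2)\Big(u-\frac s{s+\theta^2}\Big)^2 .
\end{equation}
For $s,\theta>0$ define
\[
\eta(\theta)=\frac{2b(\theta)}{1-b(\theta)^2},\qquad \chi(s)=\sin\Big(2\sum_{i=1}^m\arctan\frac{\sqrt s}{\tau_i}\Big).
\]
The factor in Proposition \ref{prop:interp} equals $1+\eta(\theta)^2$.

\begin{lemma}\label{lem:scalar}
The function $u_s(\theta)=\sum_iL_i(\theta)\,s/(s+\tau_i^2)$ satisfies
\begin{equation}\label{eq:us}
u_s(\theta)=\frac{s-\theta\sqrt s\,\chi(s)\eta(\theta)}{s+\theta^2}.
\end{equation}
Consequently, the value of \eqref{eq:square} at $u=u_s(\theta)$ is at most $1+\eta(\theta)^2$ times its minimum.
\end{lemma}

\begin{proof}
Let $N(\lambda)=\prod_i(\tau_i^2-\lambda)$, so that $N(\theta^2)=P(\theta)P(-\theta)$. By \eqref{eq:L}, $N(\theta^2)/D(\theta^2)=\theta\eta(\theta)$. Substituting $\theta=\mathrm i\sqrt s$ in the definitions of $N$ and $D$ gives $N(-s)=|P(\mathrm i\sqrt s)|^2$ and $\sqrt sD(-s)=\operatorname{Im}(P(\mathrm i\sqrt s)^2)$. Hence $\sqrt sD(-s)/N(-s)=\chi(s)$. With $\lambda=\theta^2$, the right side of \eqref{eq:us} is therefore
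\[
\frac{s}{N(-s)D(\lambda)}\cdot\frac{N(-s)D(\lambda)-D(-s)N(\lambda)}{s+\lambda}.
\]
The second factor is a polynomial in $\lambda$ of degree at most $m-1$, so this function lies in $V$. It equals $s/(s+\tau_i^2)$ at each $\tau_i$, so it is $u_s$. Inserting \eqref{eq:us} in \eqref{eq:square} gives $1+\chi(s)^2\eta(\theta)^2$ times the minimum, and $|\chi|\le1$. \qed
\end{proof}

\begin{lemma}\label{lem:lift}
Fix a passive family, a design, a target and a finite set $\Theta\subset(0,\infty)$. There are nonnegative polynomials $Q_0,Q_1$ of degree at most two, in $w$ and finitely many further variables $h$, such that
\[
q_\theta(w)=\min_h\big[\theta^{-1}Q_0(w,h)+\theta\,Q_1(w,h)\big]\qquad\text{for all }\theta\in\Theta,\ w\in\R^T.
\]
\end{lemma}

\begin{proof}
Put $\psi_s(\theta)=(1+s)\theta/(\theta^2+s)$ for $0\le s<\infty$, and $\psi_\infty(\theta)=\theta$. We use Cauer's form \cite{cauer} of the Herglotz theorem: a function that is holomorphic with nonnegative real part on $\operatorname{Re}\theta>0$, and real on $(0,\infty)$, equals $\int\psi_s(\theta)\,dM(s)$ for a unique finite positive measure $M$ on $[0,\infty]$.

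Let $M_w$ be the measure of $q_\theta(w)$. By uniqueness, linear relations among the functions $\theta\mapsto q_\theta(w)$ also hold among the $M_w$. So for each Borel set $B$, the map $w\mapsto M_w(B)$ is a nonnegative polynomial of degree at most two. It equals $\bar w^\top\mathbf M(B)\bar w$, where $\bar w=(1,w)$ and $\mathbf M$ is a positive semidefinite matrix measure.

Take the density of $\mathbf M$ with respect to its trace. The tuple $(\int\psi_s(\theta)\,d\mathbf M(s))_{\theta\in\Theta}$ is then an integral, against a finite positive measure, of points of the compact set
\[
\{(\psi_s(\theta)\Gamma)_{\theta\in\Theta}: s\in[0,\infty],\ \Gamma\succeq0,\ \operatorname{tr}\Gamma=1\}.
\]
By Carath\'eodory's theorem it is a finite nonnegative combination of such points. Splitting each $\Gamma$ into rank-one terms gives a finite sum $q_\theta(w)=\sum_n\psi_{s_n}(\theta)r_n(w)^2$ for $\theta\in\Theta$, with affine functions $r_n$. Terms with $s_n\in\{0,\infty\}$ already have the required form. For each other term, use
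\[
\psi_s(\theta)r^2=(1+s)\min_{h\in\R}\big[\theta^{-1}h^2+\theta(r-h)^2/s\big].
\]
This proves the lemma. \qed
\end{proof}

To prove the proposition, apply Lemma \ref{lem:lift} with $\Theta=\{\theta,\tau_1,\dots,\tau_m\}$. Two positive semidefinite matrices are simultaneously diagonalizable by congruence. So in suitable linear coordinates $\xi$ on the space of pairs $(w,h)$, completing squares gives
\[
Q_0=e_0+\sum_n\alpha_n(\xi_n-p_n)^2,\qquad Q_1=e_1+\sum_n\beta_n(\xi_n-p_n')^2,
\]
with $e_0,e_1,\alpha_n,\beta_n\ge0$. Here we used that a coordinate with no quadratic term has no linear term, by nonnegativity.

We minimize $\theta^{-1}Q_0+\theta Q_1$ one coordinate at a time. If $\alpha_n\beta_n=0$, one value of $\xi_n$ is optimal for every parameter. Otherwise put $s=\alpha_n/\beta_n$ and $\xi_n=p_n'+(p_n-p_n')u$. This coordinate contributes $\theta^{-1}\beta_n(p_n-p_n')^2$ times \eqref{eq:square}, and $u=s/(s+\theta^2)$ is optimal. We obtain a minimizer $\xi(\cdot)$ for every parameter. On $\Theta$ its $w$-part is $w(\cdot)$, because the minimizer of \eqref{eq:q} is unique.

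Now let $\hat\xi=\sum_iL_i(\theta)\xi(\tau_i)$, whose $w$-part is $\sum_iL_i(\theta)w(\tau_i)$. Since $\sum_iL_i=1$, its coordinates of the first kind are optimal, and those of the second kind have $u=u_s(\theta)$. By Lemma \ref{lem:scalar} and $e_0,e_1\ge0$, the value of $\theta^{-1}Q_0+\theta Q_1$ at $\hat\xi$ is at most $(1+\eta(\theta)^2)\,q_\theta(w(\theta))$. Minimizing over $h$ can only decrease it. \qed

\section{Proof of Theorem \ref{thm:lower}}

\subsubsection{The Instance.}
For $j=0,\dots,m$ let $\theta_j=\vartheta(j/m)$ and $\lambda_j=\theta_j^2$. By \eqref{eq:alt}, $\eta(\theta_j)=(-1)^j\eta_*$, where $\eta_*=\sqrt{\Lambda_m(R)-1}$. The angle in the definition of $\chi$ increases from $0$ to $m\pi$. So there are $0<s_1<\dots<s_m$ with $\chi(s_i)=(-1)^{i-1}$. Put
\[
c_j^*=\frac{D(\lambda_j)}{\prod_{l\ne j}(\lambda_l-\lambda_j)},\qquad a_j=\frac{|c_j^*|}{\theta_j}.
\]
Let $\X=\{z_1,\dots,z_m\}$, and let $k$ be diagonal with $k(z_i,z_i)=s_i$. Subgroup $j$ has $g_j=1$, kernel $a_jk$ and noise variance $a_j\lambda_j$. The spread is $R$ by Proposition \ref{prop:families}(a).

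The sign of $c_j^*$ is $(-1)^j$. A divided difference of order $m$ annihilates polynomials of degree below $m$, so $\sum_jc_j^*v(\theta_j)=0$ for all $v\in V$. For $c\in\R^{m+1}$ write
\[
F_c(s)=\sum_j\frac{c_j}{s+\lambda_j},\qquad S_i=\sum_j\frac{|c_j^*|\theta_j}{s_i+\lambda_j}.
\]
Taking $v=1$ and $v=u_{s_i}$, and using \eqref{eq:us}, we get
\begin{equation}\label{eq:star}
\sum_jc_j^*=0,\qquad \sqrt{s_i}\,F_{c^*}(s_i)=(-1)^{i-1}\eta_*S_i .
\end{equation}
Given $A$ with $m$ rows, choose $c\ne0$ with $Ac=0$. Rescale it so that $|c_j|\le|c_j^*|$ for all $j$ and $c_{j_0}=c^*_{j_0}$ for some $j_0$.

\subsubsection{Case 1: $\sum_jc_j\ne0$.}
The all-ones vector is not in the row space of $A$. The vector $(f_j(z_1))_j$ has a nonsingular covariance, so $f(z_1)$ keeps a positive conditional variance even when $A(f_j(z_1))_j$ and all the noises are revealed. If $z_1$ is queried $T$ times, $\sigma^2_{T,A}(z_1)$ is thus bounded away from zero, while $\sigma^2_{T,\dec}(z_1)\to0$. The loss is infinite.

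\subsubsection{Case 2: $\sum_jc_j=0$.}
We claim that $|F_c(s_i)|\ge|F_{c^*}(s_i)|$ for some $i$. Otherwise, by \eqref{eq:star}, $F_{c^*-c}$ takes nonzero values of alternating sign at $s_1,\dots,s_m$. It is then a nonzero function with at least $m-1$ positive zeros. But it is a sum of $m$ fractions, indexed by $j\ne j_0$, whose coefficients add up to zero. Over the common denominator, its numerator has degree at most $m-2$, and it vanishes identically if $m=1$. This contradiction proves the claim.

For such an $i$, take the one-point design $z_i$ and the target $z_i$. Then
\[
\sigma^2_{1,\dec}(z_i)=\sum_j\frac{a_js_i\lambda_j}{s_i+\lambda_j}=s_iS_i .
\]
The posterior mean given the reports is $\sum_ju_jy_{j,1}$ for some $u$ in the row space of $A$, so $\sum_jc_ju_j=0$. By \eqref{eq:square} and Cauchy--Schwarz,
\begin{align*}
\sigma^2_{1,A}(z_i)-\sigma^2_{1,\dec}(z_i)&=\sum_ja_j(s_i+\lambda_j)\Big(u_j-\frac{s_i}{s_i+\lambda_j}\Big)^2\\
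&\ge\frac{s_i^2F_c(s_i)^2}{\sum_jc_j^2/(a_j(s_i+\lambda_j))}\ge\frac{s_i^2F_{c^*}(s_i)^2}{S_i}=\eta_*^2\,s_iS_i .
\end{align*}
The second inequality uses the claim and $c_j^2/a_j\le|c_j^*|\theta_j$. The last equality is \eqref{eq:star}. Hence $\loss(A)\ge1+\eta_*^2=\Lambda_m(R)$. \qed

\section{Proof of Theorem \ref{thm:pool}}

For the upper bound, cut $[1,R]$ into $m$ intervals with endpoint ratio $R^{1/m}$ and pool the subgroups in each. The blocks are independent. Theorem \ref{thm:upper}, with one report per block, bounds the loss by $\Lambda_1(R^{1/m})=\cosh^2u$.

For the lower bound, let $\X=\R$ and let $k$ be diagonal with $k(x,x)=e^{2x}$. Take $g_j=1$ and $(k_j,\sigma_j^2)=(k/\theta_j,\theta_j)$, where $\theta_j=e^{(j-1)h}$ and $h=(\log R)/(J-1)$. For a block $G$ put $\alpha_G=\sum_{j\in G}\theta_j^{-1}$ and $\beta_G=\sum_{j\in G}\theta_j$. After one query at the target $x$, the block contributes the posterior variance
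\[
v_G(x)=\frac{e^{2x}\alpha_G\beta_G}{e^{2x}\alpha_G+\beta_G},\qquad\text{and}\qquad\int_\R e^{-x}v_G(x)\,dx=\frac\pi2\sqrt{\alpha_G\beta_G}.
\]
Singletons have $\alpha_G\beta_G=1$. Integrating the inequality that defines the loss therefore gives $\loss(A)\ge J^{-1}\sum_G\sqrt{\alpha_G\beta_G}$.

For a given size $|G|$, the quantity $\alpha_G\beta_G=\sum_{j,l\in G}\cosh((j-l)h)$ is smallest when the indices are consecutive. It then equals $\sinh^2(|G|h/2)/\sinh^2(h/2)$. Allowing empty blocks and using the convexity of $\sinh$ on $[0,\infty)$, we obtain
\[
\loss(A)\ge\frac{m\sinh(Jh/(2m))}{J\sinh(h/2)} .
\]
This tends to $(\sinh u)/u$ as $J\to\infty$. \qed

\section{Proof of Theorem \ref{thm:scale}}

The constant $C$ may grow from line to line and depends only on $k$ and $\sigma$. Let $\Delta=(\log\rho)/m$ and choose $c\ne0$ with $Ac=0$. Put $h(t)=k(e^t)$ and $F(t)=\sum_jc_jh(t-j\Delta)$.

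Take one query and a target $x$ at distance $e^t$ from it. In subgroup $j$, the error of the weight $u_j$ exceeds its minimum by $(1+\sigma^2)(u_j-h(t-j\Delta)/(1+\sigma^2))^2$. The weights available from the reports satisfy $\sum_jc_ju_j=0$, and $\sigma^2_{1,\dec}(x)\le m+1$. By Cauchy--Schwarz,
\begin{equation}\label{eq:scale}
\loss(A)-1\ge\frac{\|F\|_\infty^2}{(1+\sigma^2)(m+1)^2\|c\|_\infty^2}.
\end{equation}

We bound $\|c\|_\infty$ by deconvolution. The function $-h'$ is the density of $\log U$, where $\Pr(U>r)=k(r)$. Let $E$ be standard exponential, and let $G_a$ be an independent gamma variable of shape $a$ and scale one. We can take $U^2=2E$ for the square exponential kernel, $U^2=2EG_\nu/\nu$ for the Mat\'ern kernel, and $U^2=2\alpha E/G_\alpha$ for the rational quadratic kernel of shape $\alpha$. So $H(\xi)=\mathbb E\,U^{\mathrm i\xi}$ is $2^{\mathrm i\xi/2}\Gamma(1+\mathrm i\xi/2)$ multiplied, respectively, by
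\[
1,\qquad \nu^{-\mathrm i\xi/2}\,\frac{\Gamma(\nu+\mathrm i\xi/2)}{\Gamma(\nu)},\qquad \alpha^{\mathrm i\xi/2}\,\frac{\Gamma(\alpha-\mathrm i\xi/2)}{\Gamma(\alpha)} .
\]
By Stirling's formula in a strip and Cauchy's estimate, $1/H$ and its derivative are bounded by $Ce^{C|\xi|}$ on $\R$.

Fix a smooth compactly supported $\zeta$ with $\sum_{n\in\mathbb Z}\zeta(\xi+2\pi n)=1/(2\pi)$. Define the Schwartz function
\[
\Phi(t)=\int\frac{\zeta(\xi)\,e^{\mathrm i\xi t/\Delta}}{H(\xi/\Delta)}\,d\xi .
\]
For an integer $j$, integration by parts gives
\[
\int h(t-j\Delta)\Phi'(t)\,dt=\mathbb E\,\Phi(\log U+j\Delta)=\int\zeta(\xi)e^{\mathrm i\xi j}\,d\xi=\mathbf 1\{j=0\}.
\]
Hence $c_l=\int F(t)\Phi'(t-l\Delta)\,dt$, and $\|c\|_\infty\le\|F\|_\infty\|\Phi'\|_1$. After rescaling $t$, the norm $\|\Phi'\|_1$ is the $L^1$ norm of the Fourier transform of $\Psi(\xi)=\xi\zeta(\xi)/H(\xi/\Delta)$. By Cauchy--Schwarz and Plancherel, it is at most $C(\|\Psi\|_2+\|\Psi'\|_2)\le Ce^{C/\Delta}$. Substituting in \eqref{eq:scale} proves the theorem. \qed

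\section{Proof of Theorem \ref{thm:two}}

Fix a design and target, and write
\[
q_{\theta,\theta'}(w)=v(\theta,\theta')+\|w-w(\theta,\theta')\|^2_{\theta,\theta'},
\]
where $v$ is the minimum and the norm comes from the quadratic part of \eqref{eq:q}. For $\theta,t\in[1,R]$ we have $\psi_s(\theta)\le R\psi_s(t)$, so Cauer's representation gives $q_{\theta,\theta'}\le Rq_{t,\theta'}$. Changing the first parameter within $[1,R]$ thus changes both $v$ and the squared norm by a factor of at most $R$.

Let $\eta_*=\sqrt{\Lambda_m(R)-1}$, and interpolate in each parameter separately:
\[
W_1(\theta,\theta')=\sum_iL_i(\theta)w(\tau_i,\theta'),\qquad W_2(\theta,\theta')=\sum_iL_i(\theta')w(\theta,\tau_i).
\]
By Proposition \ref{prop:interp}, at each point of $[1,R]^2$ both lie within $\eta_*\sqrt v$ of $w$, in the norm of that point.

Choose $t_1,\dots,t_m\in[1,R]$ maximizing $|\det(L_i(t_l))_{i,l}|$. By Cramer's rule, the Lagrange basis $M_1,\dots,M_m$ of $V$ at these points satisfies $|M_l|\le1$ on $[1,R]$. Also $W_1(\theta,\theta')=\sum_lM_l(\theta)W_1(t_l,\theta')$. Define
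\[
\widehat W(\theta,\theta')=\sum_lM_l(\theta)W_2(t_l,\theta')=\sum_{l,i}M_l(\theta)L_i(\theta')\,w(t_l,\tau_i).
\]
Then
\begin{align*}
\|(\widehat W-w)(\theta,\theta')\|_{\theta,\theta'}&\le\eta_*\sqrt{v(\theta,\theta')}+\sum_l\sqrt R\,\|(W_2-W_1)(t_l,\theta')\|_{t_l,\theta'}\\
&\le\eta_*\sqrt{v(\theta,\theta')}+2\eta_*\sqrt R\sum_l\sqrt{v(t_l,\theta')}\\
&\le(1+2mR)\,\eta_*\sqrt{v(\theta,\theta')} .
\end{align*}
The predictor that uses the weights $\widehat W(\theta_j,\theta_j')$ in subgroup $j$ is a function of the $m^2$ reports with weights $g_jM_l(\theta_j)L_i(\theta_j')$. These weights do not depend on the design or target. Summing over subgroups as in Theorem \ref{thm:upper} bounds the loss, and the count follows from \eqref{eq:count}. \qed

\end{document}
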